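\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbf R}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On the Continuous Fermat-Weber Problem:\\ An Elementary Proof of Linear Convergence Using Heron's Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the Fermat-Weber problem for customers distributed along the boundary of a compact convex region in the plane. We give a short proof of the result of Zhang and Carlsson that the Weiszfeld procedure for this problem converges linearly. The proof uses no derivatives and rests on two identities for a triangle. It applies to every distribution that has no atoms and is not concentrated on a line, and to every interior starting point. It gives a rate for the iterates as well as for the objective values. We also derive, by classical means, the closed-form expressions for the average distance to a convex polygon and to its boundary.
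\end{abstract}

\section{Introduction} \label{intro}

Fermat asked for the point whose distances to three given points have the least sum. With any number of weighted points, the question became Weber's model \cite{W09} for the location of a factory. The standard way to solve it is the iteration published by Weiszfeld \cite{W37} in 1937: move to the average of the customers, each weighted by the reciprocal of its current distance.

Kuhn \cite{K73} studied the convergence of this iteration in 1973, and Katz \cite{K74} found its local rate in 1974. Katz and Cooper \cite{KC74} considered randomly located customers. In 1980, Eckhardt \cite{E80} took the method to general spaces, and Voss and Eckhardt \cite{VE80} proved linear convergence for a general variant of it. Beck and Sabach \cite{BS15} survey the subject and simplify many of its proofs.

In 2014, following work of Fekete, Mitchell, and Beurer \cite{FMB05} on the $L_1$ norm, Zhang and Carlsson \cite{ZC14} treated continuous demand with Euclidean distance. They gave closed-form expressions for the objective function of a convex polygon. For customers on the boundary, they also showed that each Weiszfeld step reduces the optimality gap by a fixed factor. Their proof bounds the objective by a quadratic, estimates the decrease in terms of the gradient, and then appeals to strong convexity to compare the gradient with the gap. It assumes that the starting point has a smaller objective value than every boundary point.

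Our contribution is a simpler proof of this convergence theorem. We keep the quadratic bound, which goes back to Weiszfeld, and evaluate it at one point by the formulas of Stewart and Heron. No gradient, Hessian, optimality condition, or theorem on convex functions is needed. The result is a single inequality (Lemma~\ref{step}), which contains descent, linear convergence of the values, and linear convergence of the iterates. A second short lemma removes the assumption on the interior starting point.

Several ingredients have precedents. Testing an upper model on the segment from the current point to the optimum is a device of Nesterov \cite{N13}, which Mairal \cite{M13} applied to general majorization methods. For finitely many customers, the case $t=1$ of Lemma~\ref{step}, without the term $\kappa$ that produces the linear rate, is in \cite{BS15}. The constant $\kappa$ also appears in the quadratic growth bound of Minsker and Strawn \cite{MS23}. The closed forms are included so that all the results of \cite{ZC14} are covered. We claim no novelty for their derivation; see Stone \cite{S91} for earlier formulas of this kind.

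Section~\ref{line} evaluates three integrals over a segment, and Section~\ref{weiszfeld} uses them to write out the procedure for a polygon. Section~\ref{converge} contains the convergence proof and can be read on its own. Section~\ref{area} treats the average distance to the whole polygon, and Section~\ref{discussions} discusses the constant and the hypotheses.

\section{The Average Distance to a Line Segment} \label{line}

Take a point $X$ and a segment $\overline{AB}$ with length $\ell$ and direction $e=(B-A)/\ell$. Let $H$ be the foot of the perpendicular from $X$ to the line $AB$, and put
\[
h=\|X-H\|,\quad a=\|X-A\|,\quad b=\|X-B\|,\quad u_A=\langle A-X,e\rangle,\quad u_B=\langle B-X,e\rangle .
\]

\begin{lemma} \label{integrals}
Suppose $h>0$, and let $L=\sinh^{-1}(u_B/h)-\sinh^{-1}(u_A/h)$. Then, with respect to arc length,
\[
\int_{\overline{AB}}\frac{d\xi}{\|\xi-X\|}=L,\qquad
\int_{\overline{AB}}\frac{\xi\,d\xi}{\|\xi-X\|}=LH+(b-a)e,
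\]
and the average distance from $X$ to the segment is
\begin{equation} \label{F}
F(X,A,B):=\frac1\ell\int_{\overline{AB}}\|\xi-X\|\,d\xi=\frac{u_Bb-u_Aa+h^2L}{2\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi=H+ue$ with $u_A\le u\le u_B$, so that $r=\|\xi-X\|=\sqrt{u^2+h^2}$. The functions $\sinh^{-1}(u/h)$, $r$, and $ur$ have derivatives $1/r$, $u/r$, and $2r-h^2/r$. Integrate these from $u_A$ to $u_B$.
\end{proof}

If $h=0$, then $r=|u|$, and \eqref{F} holds with the term $h^2L$ omitted.

\section{The Weiszfeld Procedure for the Boundary of a Convex Polygon} \label{weiszfeld}

Let $P$ be a convex polygon with vertices $P_1,\dots,P_n$ in clockwise order, and set $P_{n+1}=P_1$. A subscript $i$ will denote the quantities of Section~\ref{line} for the edge $\overline{P_iP_{i+1}}$. Suppose the customers have constant density $\rho_i>0$ on this edge, where $\sum_i\rho_i\ell_i=1$. Their average distance from $X$ is
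\[
\sum_{i=1}^n\rho_i\ell_i\,F(X,P_i,P_{i+1}).
\]
A Weiszfeld step averages the customers $\xi$ with weights $1/\|\xi-X^k\|$. For $X^k$ in the interior of $P$, Lemma~\ref{integrals} gives
\begin{equation} \label{explicit}
X^{k+1}=\frac{\sum_{i=1}^n\rho_i\bigl(L_iH_i+(b_i-a_i)e_i\bigr)}{\sum_{i=1}^n\rho_iL_i},
\end{equation}
with the right side evaluated at $X=X^k$. Equal $\rho_i$ give the uniform distribution on the boundary. The choice $\rho_i=1/(n\ell_i)$ gives all edges the same total weight, as in \cite[Sections 2 and 3]{ZC14}.

\section{An Elementary Proof of Linear Convergence} \label{converge}

Let $\Omega\subset\RR^2$ be a compact convex set with nonempty interior and boundary $S$. The customers are described by a probability measure $\mu$ on $S$, for example $d\mu=\rho(\xi)\,d\xi$ with a density $\rho$. For $X\in\RR^2$ and $Y$ in the interior of $\Omega$, define
\[
f(X)=\int\|\xi-X\|\,d\mu,\qquad
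W(Y)=\int\frac{d\mu}{\|\xi-Y\|},\qquad
T(Y)=\frac1{W(Y)}\int\frac{\xi\,d\mu}{\|\xi-Y\|}.
\]
The Weiszfeld procedure is $X^{k+1}=T(X^k)$, of which \eqref{explicit} is a special case. As an average of points of $S$, the point $T(Y)$ lies in $\Omega$.

\begin{theorem} \label{main}
Suppose $\mu$ has no atoms and is not concentrated on a line. Then $f$ has a unique minimum point $X^*$. For every $X^0$ in the interior of $\Omega$, all iterates lie in the interior, and there is a constant $0<\omega<1$ such that for all $k\ge0$,
\begin{align}
f(X^{k+1})-f(X^*)&\le(1-\omega)\bigl(f(X^k)-f(X^*)\bigr), \label{values}\\
\|X^{k+1}-X^*\|^2&\le(1-\omega)\|X^k-X^*\|^2. \label{points}
\end{align}
\end{theorem}

The statement is invariant under scaling, so we assume that $\Omega$ has diameter $1$. Let
\[
\kappa=\min_{\text{lines }\Lambda}\int\dist(\xi,\Lambda)^2\,d\mu .
\]
This is the smallest eigenvalue of the covariance matrix of $\mu$. It is positive because $\mu$ is not concentrated on a line.

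\begin{lemma} \label{step}
Let $Y$ be interior to $\Omega$, and write $T=T(Y)$ and $W=W(Y)$. For $Z\in\Omega$ and $0\le t\le1$, the point $X_t=(1-t)Y+tZ$ satisfies
\begin{equation} \label{key}
f(T)+\frac W2\|T-X_t\|^2\le(1-t)f(Y)+tf(Z)+\frac t2(tW-\kappa)\|Y-Z\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The triangle $\xi YZ$ has sides $r=\|\xi-Y\|$, $s=\|\xi-Z\|$, and $c=\|Y-Z\|$, all at most $1$. Let $h$ be the distance from $\xi$ to a fixed line through $Y$ and $Z$. By the inequality of arithmetic and geometric means,
\[
g(X):=\int\frac{\|\xi-X\|^2+r^2}{2r}\,d\mu\ge f(X).
\]
Since $\int(\xi-T)/r\,d\mu=0$, we have $g(X)=g(T)+\frac W2\|T-X\|^2$. So the left side of \eqref{key} is at most $g(X_t)$.

Expanding the square gives Stewart's formula $\|\xi-X_t\|^2=(1-t)r^2+ts^2-t(1-t)c^2$, which we write as
\begin{equation} \label{stewart}
\frac{\|\xi-X_t\|^2+r^2}{2r}=(1-t)r+ts+\frac t2\left(\frac{tc^2}{r}-\frac{c^2-(r-s)^2}{r}\right).
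\end{equation}
Heron's formula for the area $ch/2$, together with $r,s\le1$, gives
\begin{equation} \label{heron}
c^2h^2=\bigl(c^2-(r-s)^2\bigr)\,\frac{(r+s)^2-c^2}{4}\le\frac{c^2-(r-s)^2}{r}.
\end{equation}
Hence the last term of \eqref{stewart} is at most $\frac t2(t/r-h^2)c^2$. Now integrate, using $\int d\mu/r=W$ and $\int h^2\,d\mu\ge\kappa$.
\end{proof}

The rate will follow from Lemma~\ref{step} and any upper bound $M$ on the numbers $W(X^k)$. Under the assumption $\eta:=\min_Sf-f(X^0)>0$ made in \cite{ZC14}, such a bound is immediate. The case $t=0$ gives $f(X^k)\le f(X^0)$, and $f$ is $1$-Lipschitz, so $\dist(X^k,S)\ge\eta$ and we may take $M=1/\eta$. The next lemma is needed only for the other starting points.

As $\mu$ has no atoms, every point has a neighborhood of measure at most $\kappa/2$. By compactness, there is an $\varepsilon>0$ such that every disk of radius $\varepsilon$ centered in $\Omega$ has measure at most $\kappa/2$.

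\begin{lemma} \label{bounded}
If $Y$ is interior to $\Omega$, then so is $T=T(Y)$, and $W(T)\le\frac12W(Y)+1/\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a supporting line of $\Omega$ at a point $p\in S$ nearest to $T$. On $\Omega$, the function $h=\dist(\cdot,\Lambda)$ is affine and takes values in $[0,1]$. Therefore
\begin{equation} \label{away}
\dist(T,S)\ge h(T)=\frac1{W(Y)}\int\frac{h(\xi)}{\|\xi-Y\|}\,d\mu\ge\frac1{W(Y)}\int h^2\,d\mu\ge\frac\kappa{W(Y)}>0 .
\end{equation}
Thus $T$ is interior, and the customers within distance $\varepsilon$ of $T$ contribute at most $\frac\kappa2\cdot\frac{W(Y)}\kappa$ to $W(T)$. The others contribute at most $1/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{bounded} and induction, every $X^k$ is interior and
\[
W(X^k)\le M:=\max\{W(X^0),\,2/\varepsilon\}.
\]
Put $\omega=\kappa/M$. By \eqref{away}, $0<\omega\le\dist(X^1,S)<1$.

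Projecting an exterior point onto $\Omega$ brings it strictly closer to every customer. So the continuous function $f$ attains its minimum, and does so only in $\Omega$. Let $X^*$ be any minimum point, and apply \eqref{key} with $Y=X^k$ and $Z=X^*$.

For $t=\omega$, the last term of \eqref{key} is nonpositive, so $f(X^{k+1})\le(1-\omega)f(X^k)+\omega f(X^*)$. This is \eqref{values}. For $t=1$, since $f(X^{k+1})\ge f(X^*)$, we obtain
\[
\|X^{k+1}-X^*\|^2\le\Bigl(1-\frac\kappa{W(X^k)}\Bigr)\|X^k-X^*\|^2,
\]
which gives \eqref{points}. In particular, every minimum point equals $\lim_kX^k$, so there is only one.
\end{proof}

\section{A Closed Form for the Average Distance to the Whole Polygon} \label{area}

Return to the polygon $P$ of Section~\ref{weiszfeld}, and let $X$ be any point. As in Lasserre's method for homogeneous integrands \cite{L98}, we move the integral to the boundary. The vector field $\xi\mapsto\|\xi-X\|(\xi-X)$ is continuously differentiable and has divergence $3\|\xi-X\|$. On the $i$th edge, with outward unit normal $\nu_i$, the quantity $\ell_i\langle\xi-X,\nu_i\rangle$ is the constant $\det[P_{i+1}-X,\,P_i-X]$. The divergence theorem therefore gives
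\begin{equation} \label{whole}
\iint_P\|\xi-X\|\,dA=\frac13\sum_{i=1}^nF(X,P_i,P_{i+1})\det[P_{i+1}-X,\,P_i-X],
\end{equation}
with $F$ as in \eqref{F}. Dividing by the area of $P$ gives the average distance.

The formula is printed in \cite[Section 5]{ZC14} with $\frac12$ in place of $\frac13$. The computation there omits the scaling of the edge lengths under a homothety, which does not affect the minimum point. For the center of the unit square, \eqref{whole} gives the known value $(\sqrt2+\sinh^{-1}1)/6\approx0.3826$.

\section{Discussions} \label{discussions}

The constant $\omega$ is explicit. Keep the normalization that $\Omega$ has diameter $1$. Under the assumption of \cite{ZC14}, the choice $M=1/\eta$ gives $\omega=\kappa\,(\min_Sf-f(X^0))$, which depends on $X^0$ only through its level. For the uniform distribution, $S$ has length at least $2$, and by convexity its part in a disk of radius $\varepsilon$ has length at most $2\pi\varepsilon$. We may then take $\varepsilon=\kappa/(2\pi)$, and for any interior starting point
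\[
\omega=\min\Bigl\{\frac\kappa{W(X^0)},\ \frac{\kappa^2}{4\pi}\Bigr\}.
\]

Nothing is lost by excluding distributions on a line. A line through an interior point meets $S$ in at most two points, so a line that carries an atomless $\mu$ must support $\Omega$. In that case $X^1$ already lies on $S$. Moreover, $f$ attains its minimum on $S$, so no starting point satisfies the assumption of \cite{ZC14}.

Finally, Theorem~\ref{main} remains true for an unbounded closed convex region, provided that $f$ is finite. Scale so that $f(X^0)=\frac12$. The set $K=\{Y\in\Omega:f(Y)\le f(X^0)\}$ is compact, because $\|Y-X^0\|\le f(Y)+f(X^0)\le1$ on it. Put $R(\xi)=2+2\|\xi-X^0\|$, and define $\kappa>0$ using the measure $R^{-3}d\mu$ in place of $d\mu$. For $Y,Z\in K$ we have $r,s\le R/2$, and the proof changes in four places.
\begin{enumerate}
\item Heron's formula gives \eqref{heron} with $c^2h^2/R^3$ as the lower bound. So Lemma~\ref{step} holds for $Y,Z\in K$, and its case $t=0$ shows that $T(Y)\in K$.
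\item In Lemma~\ref{bounded}, $h(\xi)\le\|\xi-p\|\le2\|\xi-T\|\le R$. Hence $h/r\ge h^2/R^3$, and again $\dist(T,S)\ge\kappa/W(Y)$.
\item The radius $\varepsilon$ is chosen for disks centered in $K$, and the minimum of $f$ is attained in $K$.
\item For a line through $Y=X^0$ we have $h\le r$, so $h^2/R^3\le1/(8r)$. Thus $\kappa\le W(X^0)/8$ and $\omega<1$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BS15} Beck, A., and S. Sabach, Weiszfeld's method: old and new results, Journal of Optimization Theory and Applications 164 (2015): 1--40.

\bibitem{E80} Eckhardt, U., Weber's problem and Weiszfeld's algorithm in general spaces, Mathematical Programming 18 (1980): 186--196.

\bibitem{FMB05} Fekete, S. P., J. S. B. Mitchell, and K. Beurer, On the continuous Fermat-Weber problem, Operations Research 53 (2005): 61--76.

\bibitem{K74} Katz, I. N., Local convergence in Fermat's problem, Mathematical Programming 6 (1974): 89--104.

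\bibitem{KC74} Katz, I. N., and L. Cooper, An always-convergent numerical scheme for a random locational equilibrium problem, SIAM Journal on Numerical Analysis 11 (1974): 683--692.

\bibitem{K73} Kuhn, H. W., A note on Fermat's problem, Mathematical Programming 4 (1973): 98--107.

\bibitem{L98} Lasserre, J. B., Integration on a convex polytope, Proceedings of the American Mathematical Society 126 (1998): 2433--2441.

\bibitem{M13} Mairal, J., Optimization with first-order surrogate functions, International Conference on Machine Learning (2013), arXiv:1305.3120.

\bibitem{MS23} Minsker, S., and N. Strawn, The geometric median and applications to robust mean estimation, arXiv:2307.03111 (2023).

\bibitem{N13} Nesterov, Yu., Gradient methods for minimizing composite functions, Mathematical Programming 140 (2013): 125--161.

\bibitem{S91} Stone, R. E., Some average distance results, Transportation Science 25.1 (1991).

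\bibitem{VE80} Voss, H., and U. Eckhardt, Linear convergence of generalized Weiszfeld's method, Computing 25 (1980): 243--251.

\bibitem{W09} Weber, A., \"Uber den Standort der Industrien, J. C. B. Mohr, T\"ubingen, 1909.

\bibitem{W37} Weiszfeld, E., Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum, T\^ohoku Mathematical Journal 43 (1937): 355--386.

\bibitem{ZC14} Zhang, T. T. C. K., and J. G. Carlsson, On the continuous Fermat-Weber problem for a convex polygon using Euclidean distance, arXiv:1403.3715 (2014).

\end{thebibliography}

\end{document}
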